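# Delimiting the characterization of the Felsenthal Owen index in weighted and multicameral decision-making processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide characterized the Felsenthal Owen power index by eight properties on the class of all simple games with a priori unions. This paper determines how far that class can be reduced, in terms of the dimension of a game. Required on games of dimension at most $d+1$, the properties determine the index on games of dimension at most $d$. The additional dimension is necessary: for $n\ge7$ players, the characterization fails on games of dimension at most $d$ whenever $d$ is at most $1/64$ of the largest dimension of an $n$-player game, which is exponential in $n$. On weighted voting games, it holds if and only if $n\le5$. If the transfer property is strengthened to merge $r$ games at once, the least $r$ that restores it on weighted games is $2^{n/2-o(n)}$. Finally, the eight properties on weighted games are shown to leave power undetermined in the International Monetary Fund under its 85% quota.

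**Keywords:** Simple games, Felsenthal Owen index, A priori unions, Dimension, Weighted voting, International Monetary Fund.

## 1 Introduction

An institution that adopts a power index because of its properties is usually concerned with voting rules of a particular kind: one weighted vote, or a few weighted chambers that must all approve. A characterization on all simple games need not single out the index among such rules. Consider three blocs, each with a senior member holding 2 votes and a junior member holding 1, and a quota of 4. The Felsenthal Owen index gives $1/6$ to everybody. We will see that another index satisfies, on all weighted games, the same eight characterizing properties, and gives $1/3$ to each senior member and nothing to the others.

Felsenthal [5] based his index on the winning coalitions of least size. Freixas and Samaniego [6] characterized it with a transfer property in the tradition of Dubey [4]. Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide [7] extended the index to the a priori unions of Owen [9], gave two characterizations, and applied it to the International Monetary Fund (IMF). Their second characterization, the one with eight properties, extends that of [6]. Its proof passes through games that need not be weighted, even when the initial game is.

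The closest work on restricted domains is by Armijos-Toro, Alonso-Meijide and Mosquera [2]. They noted that the disjunction of weighted games need not be weighted, and characterized two indices without unions through properties that merge arbitrarily many weighted games. We know of no earlier result on which domains support the characterization in [7].

We measure a domain by *dimension*, the number of weighted chambers needed to represent a game [10]. Let $D(n)$ be the largest dimension of an $n$-player game. Olsen, Kurz and Molinero [8, Theorem 2] proved that $D(n)\ge\frac1n\binom{n}{\lfloor n/2\rfloor}$.

In this paper, we prove that the eight properties on dimension at most $d+1$ always determine the index on dimension at most $d$ (Theorem 3.2). On dimension at most $d$ itself they fail to do so whenever $n\ge7$ and $d\le D(n)/64$ (Theorem 3.4). For $n\ge10$ and $d\le D(n)/512$, a non-negative competitor can even give, in some game, all the power to players who receive none under the Felsenthal Owen index. For weighted games, the smallest counterexample has six players (Theorem 3.6), and a repair by a multiple transfer property requires merging $2^{n/2-o(n)}$ games (Theorem 3.7).

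Section 2 contains the background and Section 3 the results. Section 4 treats the IMF. Some concluding comments follow, and the Appendix proves an auxiliary lemma.

## 2 Preliminaries

### 2.1 Simple games

A *simple game* on $N=\{1,\dots,n\}$ is a family $W$ of *winning* coalitions that is closed under supersets and contains $N$ but not $\emptyset$. Its minimal members form $W^m$, and its members of least size form $W^{ls}$. That size is $c_W$, and $p_W=|W^{ls}|$.

A player is *null* if it belongs to no minimal winning coalition, and a *vetoer* if it belongs to all of them. Two players are *symmetric* if interchanging them preserves $W$. The *unanimity game* of $S$ is $W_S=\{T\mid S\subseteq T\}$, and the *disjunction* is $W\vee V=W\cup V$. For $X\in W$, the *restriction* to $X$ is $W|_X=\{S\subseteq N\mid S\cap X\in W\}$.

The *weighted game* $[q;w]$, with $w\ge0$ and $0<q\le w(N)$, consists of the coalitions with $w(S)=\sum_{i\in S}w_i\ge q$. The *dimension* of $W$ is the least number of weighted games whose intersection is $W$. We write $\mathcal D_d$ for the class of games of dimension at most $d$, so that $\mathcal D_1$ is the class of weighted games. The following elementary facts are proved in the Appendix.

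**Lemma 2.1.** *Let $W\in\mathcal D_d$.*

(a) *The games $W|_X$, for $X\in W$, and $W\cap W_{\{z\}}$, for $z\in N$, belong to $\mathcal D_d$. If $X\subsetneq N$, then $\{S\in W\mid S\not\subseteq X\}\in\mathcal D_{d+1}$.*

(b) *If $|W|>1$, there is $S\in W^m$ such that $W\setminus\{S\}\in\mathcal D_d$.*

(c) *Each of $1,\dots,D(n)$ is the dimension of an $n$-player game, and $D(n)\le2D(n-1)$ for $n\ge2$.*

### 2.2 Simple games with a priori unions

Let $P=\{P_1,\dots,P_u\}$ be a partition of $N$ into *unions*, and let $U=\{1,\dots,u\}$. For $R\subseteq U$ and $S\subseteq N$, put $N_R=\bigcup_{k\in R}P_k$ and $u(S)=\{k\mid S\cap P_k\ne\emptyset\}$. The *quotient game* is $\overline W=\{R\subseteq U\mid N_R\in W\}$. We call $c_{\overline W}$ the *order* of $W$.

For $k\in R\in\overline W^{ls}$, the *internal game* is $W_{R,k}=\{S\subseteq P_k\mid S\cup N_{R\setminus\{k\}}\in W\}$. The union of all the families $(W_{R,k})^{ls}$ is denoted by $E^{ls}(W)$.

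For $R\in\overline W^{ls}$, we call $W[R]=W|_{N_R}$ a *component* of $W$. A game equal to one of its components is *elementary*. The components of a game in $\mathcal D_d$ are elementary games in $\mathcal D_d$ of the same order.

A *splitting* of $W$ is a list of games $V_1,\dots,V_s$, its *parts*, such that the families $\overline{V_t}^{\,ls}$ partition $\overline W^{ls}$ and $V_t[R]=W[R]$ for every $R\in\overline{V_t}^{\,ls}$.

A coalition that wins in $V$ meets at least $c_{\overline V}$ unions. This has two consequences.

- **(O1)** If $c_{\overline W}<c_{\overline V}$, then $W\vee V$ and $W$ have the same least size winning coalitions of unions and the same components.
- **(O2)** If $c_{\overline W}=c_{\overline V}$ and $\overline W^{ls}\cap\overline V^{ls}=\emptyset$, then $W,V$ is a splitting of $W\vee V$.

#### 2.2.1 The Felsenthal Owen power index

A *coalitional power index* $F$ assigns a vector in $\mathbb R^N$ to each triple $(N,W,P)$ in its domain. We abbreviate this vector to $F(W)$. The Felsenthal index is $\psi_i(W)=|\{S\in W^{ls}\mid i\in S\}|/(p_Wc_W)$. The *Felsenthal Owen index* of $i\in P_k$ is
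$$\Psi_i(W)=\frac1{p_{\overline W}\,c_{\overline W}}\sum_{R\in\overline W^{ls},\ R\ni k}\psi_i(W_{R,k}).$$
Consequently,
$$p_{\overline W}\,\Psi(W)=\sum_{R\in\overline W^{ls}}\Psi(W[R]).\tag{1}$$

## 3 The characterization on restricted domains

### 3.1 The properties

The second characterization in [7] uses the following properties. The games compared in each one share $N$ and $P$.

**Efficiency (E).** $\sum_{i\in N}F_i(W)=1$.

**Null player (NP).** $F_i(W)=0$ if $i$ is null in $W$.

**Symmetry among unions (S-AU).** Unions that are symmetric in $\overline W$ receive equal totals.

**Symmetry inside unions (S-IU).** Members of one union who are symmetric in $W$ receive equal power.

**Transfer for coalitions of least size among unions (TCLS-AU).** Let $\overline W^{ls}\cap\overline V^{ls}=\emptyset$. If $c_{\overline W}<c_{\overline V}$, then $F(W\vee V)=F(W)$. If $c_{\overline W}=c_{\overline V}$, then
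$$F(W\vee V)=\frac{p_{\overline W}F(W)+p_{\overline V}F(V)}{p_{\overline W}+p_{\overline V}}.$$

**Transfer for coalitions of least size inside unions (TCLS-IU).** If $W^{ls}\cap V^{ls}=\emptyset$ and one union contains all members of $W^m\cup V^m$, the same two rules hold with $c_W,c_V,p_W,p_V$.

**Independence of irrelevant coalitions (IIC).** If $S\in W^m$, $u(S)\notin\overline W^m$ and $(W')^m=W^m\setminus\{S\}$, then $F(W)=F(W')$.

**Invariance with respect to least size essential coalitions (ILSE).** If $\overline W^{ls}=\{R\}$, $\overline V^{ls}=\{\{k\}\mid k\in R\}$ and $E^{ls}(W)=E^{ls}(V)$, then $F(W)=F(V)$.

A property holds *on $\mathcal D_d$* if it holds whenever all the games it mentions belong to $\mathcal D_d$. An index is *admissible on $\mathcal D_d$* if it satisfies these eight properties there.

Our counterexamples will also satisfy three of the four properties in the first characterization of [7].

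**Non-negativity (NN).** $F(W)\ge0$.

**Coalitional Felsenthal index (CFI).** $F(W)=\psi(W)$ if all unions are singletons.

**Quotient game (QG).** The total of each union equals its power in $\overline W$ with singleton unions.

By [7, Theorems 3.1 and 3.3], $\Psi$ satisfies all eleven properties. By (1), it also satisfies the next one, which is suggested by the multiple mergeability of [2].

**$r$-fold transfer ($r$-TCLS).** If $V_1,\dots,V_s$ is a splitting of $W$ and $s\le r$, then $p_{\overline W}F(W)=\sum_{t=1}^sp_{\overline{V_t}}F(V_t)$.

### 3.2 One additional dimension is sufficient

Fix $N$ and $P$. For an admissible index $F$, put $\Delta(W)=p_{\overline W}\big(F(W)-\Psi(W)\big)$. If $W$, $V$ and $W\vee V$ lie in the domain and $\overline W^{ls}\cap\overline V^{ls}=\emptyset$, then TCLS-AU gives
$$\Delta(W\vee V)=\begin{cases}\Delta(W),&\text{if }c_{\overline W}<c_{\overline V},\\ \Delta(W)+\Delta(V),&\text{if }c_{\overline W}=c_{\overline V}.\end{cases}\tag{2}$$

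**Lemma 3.1.** *Let $F$ be admissible on $\mathcal D_d$. Suppose that the following implication holds for every $c\ge1$.*

$(I_c)$ *If $\Delta$ vanishes on the elementary games of order $c$ in $\mathcal D_d$, then it vanishes on all games of order $c$ in $\mathcal D_d$.*

*Then $F=\Psi$ on $\mathcal D_d$.*

*Proof.* **Order one.** Let $W\in\mathcal D_d$ be elementary, with all its minimal winning coalitions inside $P_k$. We use induction on the number of winning subsets of $P_k$. If $W$ is a unanimity game, then E, NP and S-IU give $F(W)=\Psi(W)$.

Otherwise, apply Lemma 2.1(b) to the game induced on $P_k$. This yields $S\in W^m$ and $W'\in\mathcal D_d$ such that the players outside $P_k$ are null in $W'$, and the winning subsets of $P_k$ in $W'$ are those of $W$ except $S$. Then $W=W'\vee W_S$ and $S\notin(W')^{ls}$. Hence, TCLS-IU and the induction hypothesis give $F(W)=\Psi(W)$. By $(I_1)$, $F=\Psi$ on all games of order one in $\mathcal D_d$.

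**Higher order.** Let $W=W[R]=\bigcap_{j=1}^d[q^j;w^j]$ be elementary. For $k\in R$, put $q^j_k=q^j-w^j(N_{R\setminus\{k\}})$, and for $i\in P_k$ define
$$v^j_i=\begin{cases}w^j_i/q^j_k,&\text{if }q^j_k>0,\\1,&\text{otherwise.}\end{cases}$$
Set $v_i^j=0$ for $i\notin N_R$, and let $V=\bigcap_{j=1}^d[1;v^j]\in\mathcal D_d$. For $k\in R$, a subset of $P_k$ wins in $V$ exactly when it wins in $W_{R,k}$. Thus, $\overline V^{ls}=\{\{k\}\mid k\in R\}$ and $E^{ls}(V)=E^{ls}(W)$. Since $V$ has order one, ILSE gives $F(W)=F(V)=\Psi(V)=\Psi(W)$. The implications $(I_c)$ complete the proof. ∎

**Theorem 3.2.** *For every $d\ge1$, an index that is admissible on $\mathcal D_{d+1}$ coincides with the Felsenthal Owen index on $\mathcal D_d$.*

*Proof.* We verify $(I_c)$. Assume that $\Delta$ vanishes on the elementary games of order $c$ in $\mathcal D_d$, and let $W\in\mathcal D_d$ have order $c$. If $c=u$, then $W$ is elementary, so let $c<u$. For $R\in\overline W^{ls}$, define
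$$W[\neg R]=\{S\in W\mid S\not\subseteq N_R\}\in\mathcal D_{d+1}.$$
Its quotient game is $\overline W\setminus\{R\}$, and $W=W[R]\vee W[\neg R]$. Since $\Delta(W[R])=0$, equation (2) yields
$$\Delta(W)=0\ \text{ if }p_{\overline W}=1,\qquad\Delta(W)=\Delta(W[\neg R])\ \text{ if }p_{\overline W}\ge2.\tag{3}$$

We now use induction on $|W|$, and may assume that $p_{\overline W}\ge2$. Take $S$ as in Lemma 2.1(b) and put $W'=W\setminus\{S\}\in\mathcal D_d$. The quotient game loses at most one coalition, so $W'$ has order $c$, and $\Delta(W')=0$ by induction. Let $R=u(S)$. There are three cases.

(i) $|R|>c$. Then $W=W'\vee W_S$, and (2) gives $\Delta(W)=\Delta(W')$.

(ii) $|R|=c$ and $S=N_R$. Then $W[\neg R]=W'$, and (3) gives $\Delta(W)=\Delta(W')$.

(iii) $|R|=c$ and $S\ne N_R$. Then $W$ and $W'$ have the same least size winning coalitions of unions, and $W[\neg R]=W'[\neg R]$. Applying (3) to both games gives $\Delta(W)=\Delta(W')$.

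In all cases $\Delta(W)=0$, and Lemma 3.1 applies. ∎

**Remark.** The first paragraphs of the proof of Lemma 3.1, with $P=\{N\}$, show that the characterization in [6] holds on every $\mathcal D_d$. The failures below are therefore caused by the unions. Note also that S-AU and IIC were not used, although the Appendix of [7] lists them as independent of the other properties. We retain them because they make the lower bounds stronger.

### 3.3 The additional dimension is necessary

The counterexamples come from families of components that no splitting can separate. Let $W\in\mathcal D_d$ have order at least two, and let $\mathcal R\subseteq\overline W^{ls}$ with $|\mathcal R|\ge2$. A game $V$, with the same $N$ and $P$, *contains* $(W,\mathcal R)$ if $\mathcal R\subseteq\overline V^{ls}$ and $V[R]=W[R]$ for every $R\in\mathcal R$.

For $r\ge2$, we call $(W,\mathcal R)$ a *$(d,r)$-knot* if, whenever a game of $\mathcal D_d$ containing it is split into at most $r$ games of $\mathcal D_d$, one of the parts contains it.

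Two members of one union are *twins* if they are symmetric in every $W[R]$, $R\in\mathcal R$. This is an equivalence relation. A vector $x\in\mathbb R^N$ is *neutral* if it sums to zero on each union, is equal on twins, and vanishes on the players who are null in every $W[R]$, $R\in\mathcal R$.

**Lemma 3.3.** *Let $(W,\mathcal R)$ be a $(d,r)$-knot and let $x$ be neutral. Define*
$$F^x(V)=\begin{cases}\Psi(V)+x/p_{\overline V},&\text{if }V\text{ contains }(W,\mathcal R),\\ \Psi(V),&\text{otherwise.}\end{cases}$$
*On $\mathcal D_d$, the index $F^x$ is admissible and satisfies $r$-TCLS, CFI and QG. It satisfies NN if*
$$x+\sum_{R\in\mathcal R}\Psi(W[R])\ge0.\tag{4}$$

*Proof.* *E, S-AU, CFI and QG:* The total of each union is the same as under $\Psi$.

*NP and S-IU:* A null player of $V$ is null in all its components. Members of one union who are symmetric in $V$ are symmetric in all its components. If $V$ contains the knot, neutrality therefore gives both properties.

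*TCLS-IU and ILSE:* Every game in these properties has order one or a single least size winning coalition of unions. No such game contains the knot.

*$r$-TCLS:* Consider a splitting of $V$ into at most $r$ parts, all within $\mathcal D_d$. If a part contains the knot, then $V$ does and no other part does. If $V$ contains the knot, then some part does. Hence, the term $x$ appears equally often on both sides of the required identity.

*TCLS-AU and IIC:* For equal orders, TCLS-AU follows from (O2) and $r$-TCLS. For different orders, it follows from (O1). So does IIC, because the original game is there the disjunction of the reduced game and a unanimity game of larger order.

*NN:* This follows from (1) and (4). ∎

We now place an arbitrary game of dimension $d$ inside a knot, as a tie-breaking rule. The exchange of players in the proof is a trading argument in the sense of Taylor and Zwicker [10].

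**Theorem 3.4.** *Let $d\ge1$.*

(a) *If $n\ge7$ and $d\le D(n-6)$, some index is admissible on $\mathcal D_d$, satisfies NN, CFI and QG, and differs from $\Psi$ on an $n$-player game of $\mathcal D_d$ with three unions.*

(b) *If $n\ge10$ and $d\le D(n-9)$, the index and the game can be chosen so that no player has positive power under both that index and $\Psi$.*

*Proof.* **Construction.** Take a set $A$ with $n-6$ players in case (a) and $n-9$ players in case (b). By Lemma 2.1(c), there is a game $G$ on $A$ of dimension exactly $d$. Put $A$ inside $P_1$, with weight $\omega=0$. Each of the three unions $P_k$ also receives two players $a_k,b_k$ and, in case (b), a further player $f_k$. Their weights, a threshold $\tau$, and three auxiliary coalitions are as follows.

| Case | Weights $\omega$ | $\tau$ | $T_1$ | $T_k$, $k=2,3$ |
|---|---|---|---|---|
| (a) | $2$ for $a_2,a_3$; $1$ for $a_1,b_1,b_2,b_3$ | $3$ | $\{a_1,b_1,b_2\}$ | $\{a_k,b_k\}$ |
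| (b) | $3$ for all $a_k,b_k$; $1$ for all $f_k$ | $9$ | $\{a_1,b_1,b_2\}$ | $\{a_k,b_k,b_1\}$ |

Define
$$W=\{S\mid\omega(S)>\tau\}\cup\{S\mid\omega(S)=\tau\text{ and }S\cap A\in G\}.$$
Write $G=\bigcap_{j=1}^d[q^j;g^j]$, extend each $g^j$ by zero, and take $L>\max_jg^j(A)$. Then $W=\bigcap_{j=1}^d[L\tau+q^j;L\omega+g^j]$, so $W\in\mathcal D_d$. Since $A\in G$ and $\emptyset\notin G$, the following hold in both cases.

1. Each union loses, whereas $P_l\cup\{a_k\}$ and $P_l\cup\{b_k\}$ win for all $k\ne l$.
2. $\{a_k,b_k\}\subseteq T_k$, and $T_k\cup A\subseteq N_R$ for some pair $R\ni k$.
3. For $Z\subseteq A$, the coalition $T_k\cup Z$ wins if and only if $Z\in G$.

By 1, the family $\mathcal R=\overline W^{ls}$ consists of the three pairs of unions.

**The pair $(W,\mathcal R)$ is a $(d,2)$-knot.** Split a game containing it into at most two games of $\mathcal D_d$. One part, $V=H_1\cap\dots\cap H_d$ with each $H_j$ weighted, receives two pairs $\{k,l\}$ and $\{k,m\}$. Its components on these pairs are those of $W$. It suffices to prove that $P_l\cup P_m\in V$, since then $V$ receives the third pair too.

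Suppose instead that $P_l\cup P_m$ loses in $H_d=[\theta;h]$, say. By 1, both $P_l\cup\{a_k\}$ and $P_m\cup\{b_k\}$ win in $H_d$. Thus,
$$h(\{a_k,b_k\})\ge2\theta-h(P_l\cup P_m)>\theta.$$
It follows that $T_k\cup Z\in H_d$ for every $Z\subseteq A$. By 2 and 3,
$$G=\{Z\subseteq A\mid T_k\cup Z\in V\}=\bigcap_{j<d}\{Z\subseteq A\mid T_k\cup Z\in H_j\}.$$
Each family on the right is either a weighted game on $A$ or the whole power set of $A$. For $d=1$ this contradicts $\emptyset\notin G$, and for $d>1$ it contradicts the dimension of $G$.

**The index in case (a).** By 1, $\Psi_{a_2}(W)=\Psi_{b_2}(W)=1/6$, and neither player is null in $W[\{2,3\}]$. They are not twins, since $\{a_2,a_3\}$ wins and $\{b_2,a_3\}$ loses. Neither has another twin, as $P_2=\{a_2,b_2\}$. The vector with $x_{a_2}=1/2$, $x_{b_2}=-1/2$ and zeros elsewhere is therefore neutral, and it satisfies (4). Lemma 3.3 gives an index assigning $1/3$ to $a_2$ and $0$ to $b_2$.

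**The index in case (b).** The least size winning coalitions of each internal game on $P_k$ are exactly $\{a_k\}$ and $\{b_k\}$. Hence, $\Psi(W)$ gives $1/6$ to each of these six players and zero to all others.

The player $f_k$ is not null in the component given by 2, because $T_k$ loses and $T_k\cup\{f_k\}$ wins. Let $C_k$ be the twin class of $f_k$. Its members are not null in that component either. It contains neither $a_k$ nor $b_k$, because $P_l\cup\{f_k\}$ loses for $l\ne k$.

Let $y$ distribute $1/3$ evenly over each $C_k$, and put $x=3(y-\Psi(W))$. By (1), and since $\Psi$ satisfies NP and S-IU, the vector $x$ is neutral and satisfies (4). Then $F^x(W)=y$, whose support is disjoint from that of $\Psi(W)$. ∎

By Lemma 2.1(c), $D(n-6)\ge D(n)/64$ and $D(n-9)\ge D(n)/512$. Therefore, for $n\ge7$, the eight properties characterize $\Psi$ on the $n$-player games of $\mathcal D_d$ only if
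$$d>\frac{D(n)}{64}\ge\frac1{64n}\binom n{\lfloor n/2\rfloor}.$$
They do characterize it for $d=D(n)$, so this bound is optimal up to a constant factor.

### 3.4 Weighted voting games

Let $2\le c<u$ and $n\ge2u$. The game $B_{u,c}$ has quota $3c-2$, and each union $P_k$ contains a player $a_k$ of weight 2 and a player $b_k$ of weight 1. The remaining players have weight zero and belong to $P_1$. The example of the Introduction is $B_{3,2}$.

Here the least size winning coalitions of unions form the family $\mathcal R$ of all $c$-subsets of $U$, and $\Psi$ gives $1/(2u)$ to each $a_k$ and $b_k$. These two players are not null in the components that include $P_k$. They are not twins either: for distinct $k,l\in R\in\mathcal R$, the coalition $N_R\setminus\{b_k,b_l\}$ wins and $N_R\setminus\{a_k,b_l\}$ loses. Thus, the vector
$$x_{a_k}=-x_{b_k}=\frac1{2u}\binom uc,\qquad x_i=0\ \text{ otherwise},\tag{5}$$
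is neutral and satisfies (4).

**Lemma 3.5.** *Suppose that a game containing $(B_{u,c},\mathcal R)$ is split into $s\ge2$ weighted games. Then there are proper subsets $X_1,\dots,X_s$ of $U$, each of size at least $c$, such that every $c$-subset of $U$ lies in exactly one of them.*

*Proof.* It suffices to show, for each part $V=[\theta;v]$, that $\overline V^{ls}$ consists of all $c$-subsets of some set $X$. We first prove that, for $|K|=c-2$ and distinct $k,l,m\notin K$,
$$K\cup\{k,l\},\ K\cup\{k,m\}\in\overline V^{ls}\ \Longrightarrow\ K\cup\{l,m\}\in\overline V^{ls}.\tag{6}$$
The coalitions $N_K\cup P_l\cup\{a_k\}$ and $N_K\cup P_m\cup\{b_k\}$ win in $B_{u,c}$, and hence in $V$. Therefore,
$$v(N_K\cup P_k)+v(N_K\cup P_l\cup P_m)\ge2\theta.$$
The first term is smaller than $\theta$, because $V$ has order $c$. This proves (6).

Let $J$ consist of $c-1$ unions of largest $v$-weight, and put $X=J\cup\{k\notin J\mid J\cup\{k\}\in\overline V^{ls}\}$. If $R\in\overline V^{ls}$ and $k\in R\setminus J$, then $J\cup\{k\}$ weighs at least as much as $R$. Thus, $R\subseteq X$.

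Conversely, let $R\subseteq X$ have size $c$. We use induction on $|R\setminus J|$. If this number is one, then $R\in\overline V^{ls}$ by the definition of $X$. Otherwise, take distinct $l,m\in R\setminus J$ and $k\in J\setminus R$, and apply (6) with $K=R\setminus\{l,m\}$. ∎

**Theorem 3.6.** *The eight properties on $\mathcal D_1$ characterize the Felsenthal Owen index on $n$-player weighted games if and only if $n\le5$. For $n\ge6$, uniqueness fails even if NN, CFI and QG are added.*

*Proof.* **Non-uniqueness.** For $u=3$ and $c=2$, Lemma 3.5 forces $s=3$. Hence, $(B_{3,2},\mathcal R)$ is a $(1,2)$-knot, and Lemma 3.3 applies with (5).

**Uniqueness.** Let $n\le5$. We verify $(I_c)$ by induction on $|W|$. Call a player $z$ *separating* if it is a vetoer of $W[R]$ for every $R\in\overline W^{ls}$ with $z\in N_R$. This includes the members of singleton unions and the players outside all these sets $N_R$.

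Suppose that a separating player $z$ is neither null nor a vetoer in $W$. Then
$$W=(W\cap W_{\{z\}})\vee W|_{N\setminus\{z\}},\tag{7}$$
and both games on the right are weighted and strictly smaller than $W$. A coalition $R\in\overline W^{ls}$ wins only in the quotient of the first if $z\in N_R$, and only in the quotient of the second otherwise. Thus, (2) expresses $\Delta(W)$ through those of the two games that have order $c$, and $\Delta(W)=0$ by induction.

We may therefore assume that every separating player is null or a vetoer in $W$. Then the players outside all the sets $N_R$ are null, and all members of $\overline W^{ls}$ contain the same set $K$ of singleton unions, whose players are vetoers. If $p_{\overline W}=1$, then $W$ is elementary and we are done.

Otherwise, since $n\le5$ allows at most two non-singleton unions, we can write $\overline W^{ls}=\{R_1,R_2\}$, with $R_j=K\cup\{j\}$ and $|P_2|=2$. A member of $P_2$ that vetoes in $W[R_2]$ would be separating, and neither null nor a vetoer in $W$. Hence, each member of $P_2$ wins together with $N_K$. Every winning coalition contains $N_K$, so it lies in $W[R_2]$ if it meets $P_2$ and in $W[R_1]$ otherwise. Thus, $W=W[R_1]\vee W[R_2]$, and (2) gives $\Delta(W)=0$. Lemma 3.1 concludes the proof. ∎

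We next determine how far the transfer property must be strengthened. We use the theorem of de Bruijn and Erdős [3]: *if a family of proper subsets of a set of $\nu\ge3$ points, each with at least two points, covers every pair exactly once, then it has at least $\nu$ members.* Alon, Mellinger, Mubayi and Verstraëte [1] studied partitions like those in Lemma 3.5 and gave an asymptotic lower bound for fixed $c$. Here $c$ grows with $u$, and a direct count suffices.

**Theorem 3.7.** *Let $n\ge6$.*

(a) *If $r\ge2^{\lfloor n/2\rfloor}$, every index that is admissible and satisfies $r$-TCLS on $\mathcal D_1$ equals $\Psi$ on $n$-player weighted games.*

(b) *If $2\le r\le2^{n/2}n^{-2-\sqrt n}$, this is false, even if NN, CFI and QG are added.*

*Proof.* **Uniqueness.** We verify $(I_c)$ by induction on $|W|$. If the member of a singleton union is neither null nor a vetoer, we use (7) as before. Otherwise, all members of $\overline W^{ls}$ contain the same singleton unions. There are at most $\lfloor n/2\rfloor$ other unions, so $p_{\overline W}\le r$. The components of $W$ form a splitting, and $r$-TCLS gives $\Delta(W)=0$. Lemma 3.1 yields (a).

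**Non-uniqueness.** Take $u=\lfloor n/2\rfloor$ and $c=\lceil u/2\rceil$. Consider sets $X_1,\dots,X_s$ as in Lemma 3.5, and write $|X_t|=c+e_t$ and $\nu=u-c+2$.

For each $(c-2)$-subset $K$ of $U$, the sets $X_t\setminus K$ with $X_t\supseteq K$ satisfy the hypotheses of the de Bruijn–Erdős theorem on $U\setminus K$. Summing over $K$,
$$\sum_{t=1}^s\binom{c+e_t}{c-2}\ge\nu\binom u{c-2}.$$
Using $\binom{c+e}{c-2}=\binom{c+e}c\frac{c(c-1)}{(e+1)(e+2)}$ on both sides, we obtain
$$\sum_{t=1}^s\frac{\binom{c+e_t}c}{(e_t+1)(e_t+2)}\ge\frac1{\nu-1}\binom uc\ge\frac1u\binom uc.$$

The numerators on the left add up to $\binom uc$. Hence, the terms with $e_t\ge\sqrt{2u}$ contribute at most $\frac1{2u}\binom uc$. Every other term is at most $u^{\sqrt{2u}}/2$. Consequently,
$$s\ge\frac{\binom uc}{u^{1+\sqrt{2u}}}\ge\frac{2^u}{(u+1)\,u^{1+\sqrt{2u}}}>2^{n/2}n^{-2-\sqrt n}.$$
For $r$ as in (b), the pair $(B_{u,c},\mathcal R)$ is thus a $(1,r)$-knot. Lemma 3.3 with (5) provides the required index. ∎

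## 4 Application example: The International Monetary Fund

Knots also occur in the institution studied in [7]. They can be detected from the weights by the following criterion.

**Lemma 4.1.** *Let $W=[q;w]$ have order $c\ge2$, and let $Q$ be a set of $c+1$ unions. Suppose that three unions $k\in Q$ satisfy $\sigma_k:=w(N_{Q\setminus\{k\}})-q\ge0$. Assume that, for each such $k$, the other two can be labelled $l,m$ so that, for some $t\ge1$:*

- *$P_k$ has a partition $Z_0,\dots,Z_t$ with $w(Z_0)\le\sigma_l$ and $w(Z_j)\le\sigma_m$ for $j\ge1$;*
- *$P_l$ contains disjoint sets $Y_1,\dots,Y_t$ with $w(Y_j)>\sigma_m$.*

*Then $W$ and the three coalitions $Q\setminus\{k\}$ form a $(1,2)$-knot.*

*Proof.* Split a game containing this pair into at most two weighted games. Some part $V=[\theta;v]$ receives two of the three coalitions. Write them as $Q\setminus\{l\}$ and $Q\setminus\{m\}$, labelled according to the hypothesis for the remaining union $k$.

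For $j\ge1$, the coalition $N_{Q\setminus\{m\}}\setminus Z_j$ wins in $V$, and $N_{Q\setminus\{m\}}\setminus Y_j$ loses. Thus, $v(Z_j)<v(Y_j)$, and summing gives $v(P_k)\le v(Z_0)+v(P_l)$. Since $N_{Q\setminus\{l\}}\setminus Z_0$ wins in $V$,
$$v(N_Q)-v(P_k)\ge v(N_Q)-v(P_l)-v(Z_0)\ge\theta.$$
Hence, $V$ also receives $Q\setminus\{k\}$. ∎

We take the weights and constituency numbers for March 2025 as printed in Table 1 of the Online Resource Section of [7]. The 188 weights add up to 4,824,706, so the 85% quota is $q=4{,}101{,}001$. The 16 heaviest constituencies have 4,030,722 votes and lose. The set $Q=\{1,\dots,18\}$ has 4,291,427 votes. Constituencies 14, 16 and 18 have 162,240, 147,924 and 123,252 votes, respectively. The order is therefore 17, and
$$\sigma_{14}=28{,}186,\qquad\sigma_{16}=42{,}502,\qquad\sigma_{18}=67{,}174.$$

The next table verifies the hypotheses of Lemma 4.1. Countries are identified by their weights, and "rest" denotes the remaining members of the constituency, with their total weight.

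| $k,l,m$ | $Z_0$ | $Z_1,\dots,Z_t$ | $Y_1,\dots,Y_t$ |
|---|---|---|---|
| 14, 16, 18 | {40772} | {48038, 11462}; rest (61968) | {59163, 13036}; rest (75725) |
| 16, 14, 18 | rest (25319) | {59163}; {42406, 13036, 8000} | {48038, 23254}; rest (90948) |
| 18, 14, 16 | {8832, 6904} | {37123}; {21762, 17184}; {21051, 10396} | {48038}; {40772, 11462}; rest (61968) |

In the component $W[Q\setminus\{16\}]$, Turkey (48,038 votes) is the only vetoer in constituency 14, so it has no twin. Austria (40,772) is not null there: the coalition $N_{Q\setminus\{16\}}$ still wins without Czechia (23,254), but loses without both.

For any real $\lambda$, the vector that gives $\lambda$ to Turkey and spreads $-\lambda$ evenly over the twin class of Austria is thus neutral. By Lemma 3.3, **the eight properties, CFI and QG, required on weighted games, are compatible with every real value for the power of Turkey at the 85% quota.** Adding NN does not restore uniqueness. Turkey has positive power in that component, so (4) holds for all negative $\lambda$ close enough to zero.

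By Theorem 3.2, the indeterminacy disappears once the eight properties are required on games with two chambers.

## Conclusion

The eight properties of [7] determine the Felsenthal Owen index one dimension below the domain on which they are required. For $n\ge7$, this loss of one dimension persists until the domain reaches a constant fraction of the largest possible dimension. For an institution with a single weighted vote, they can be made decisive by accepting them for bicameral rules. Remaining within weighted games and using $r$-fold transfer instead requires $r=2^{n/2-o(n)}$.

Some questions remain. We have not decided whether the characterization holds for $D(n-6)<d<D(n)$ in general, nor found the lower-order term in the exponent of Theorem 3.7. We have also not described all the admissible indices on weighted games.

## Appendix

*Proof of Lemma 2.1.* (a) To obtain $W|_X$, set the weights outside $X$ to zero in each weighted game of a representation of $W$. To make $z$ a vetoer, add a number larger than the total weight to both the quota and the weight of $z$ in one of those games. For the last assertion, intersect $W$ with the game that has quota 1, weight 1 outside $X$, and weight 0 on $X$.

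(b) We use the standard device of raising the quota. Let $[q;w]$ be one of the games representing $W$. A small increase of the weights leaves this game unchanged and makes all weights positive and all coalition weights distinct. The member $S$ of $W$ of least weight is then minimal. Raising $q$ to the second smallest weight of a member of $W$ removes only $S$ from the intersection.

(c) In a shortest representation of a game of dimension $D(n)$, any $d$ of the weighted games intersect in a game of dimension exactly $d$. Otherwise, the representation could be shortened.

For the inequality, fix a player $z$ of an $n$-player game $W$. Then $W$ is the intersection of
$$\{S\mid S\cup\{z\}\in W\}\qquad\text{and}\qquad\{S\mid z\in S\text{ or }S\in W\}.$$
The first family is either the whole power set or a game in which $z$ is null, and in the latter case its dimension is at most $D(n-1)$. If $z$ is a vetoer, the second family is the weighted game $W_{\{z\}}$. Otherwise, it is obtained from a representation of the game induced on $N\setminus\{z\}$ by giving $z$ a weight equal to the quota in each weighted game. Hence, $W$ has dimension at most $2D(n-1)$. ∎
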